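# Sharp sparsity exponents of data-driven tight frames for piecewise constant images with a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven tight frame is learned from the image it is meant to represent, by minimizing an $\ell_0$-penalized approximation error. This paper studies how small the minimum is. We consider piecewise constant images whose edges are segments or smooth arcs of non-vanishing curvature, filters of fixed physical size, and thresholds $\tau\to0$ at sufficiently high resolution. Suppose that the image has a corner between two straight edges that is isolated at the scale of the filters. Then the normalized minimum is $\tau^{\alpha+o(1)}$, where $\alpha\in\{4/3,\,8/5,\,2\}$ is determined explicitly by the edges. The value $4/3$ corresponds to the curvelet rate $n^{-2}$. The value $8/5$ corresponds to the rate $n^{-4}$. It occurs exactly when there is a curved edge and any two curved edge points with parallel tangents have the same curvature vector. We also treat filters of unrestricted support, each thresholded in proportion to its norm. For convex shapes in our class, only the exponents $4/3$ and $2$ then occur. In particular, one such tight frame represents a half-disk faster than every algebraic rate, while none improves on the curvelet rate for a disk.

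*Keywords:* Tight frame; Sparse approximation; Dictionary learning; Uncertainty principle

## 1. Introduction

Many image restoration methods expand an image in a tight frame and discard the small coefficients. Their quality depends on how few coefficients suffice. Fixed systems such as wavelets, framelets [1], curvelets [2] and shearlets [3] are designed for whole classes of images. For images with curved $C^2$ edges, $n$ wavelet terms give a squared error of order $n^{-1}$. Curvelets and shearlets give $n^{-2}$ up to logarithms, which is the best exponent for that class [4].

The data-driven approach is based on the expectation that a system fitted to one image will do better on that image. Cai, Ji, Shen and Ye [5] learn the filters of a shift-invariant tight frame by solving

$$
L_m(\lambda)=\min_{D,C}\ \|C-D^\top Y\|_F^2+\lambda^2\|C\|_0,\qquad\text{s.t.}\quad D^\top D=I_{m^2},\tag{1}
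$$

where the columns of $Y$ are all $m\times m$ patches of the image. Bao, Ji and Shen [6] proved that the limit points of the alternating scheme for (1) are stationary, and that a proximal variant converges. These results do not say how much sparsity learning can gain. The entropy bounds used for image classes do not answer this either, because a single image has no entropy.

This paper determines the gain for piecewise constant images whose edges are segments or smooth arcs of non-vanishing curvature. We fix the physical side $\rho$ of the filters, put $\lambda=m\tau/\rho$, and let $\tau\to0$ with $m\ge C\tau^{-3}$. Two points on curved edges form a *mismatch* if they have parallel tangents and different curvature vectors. The normalized minimum $\rho^2m^{-4}L_m(\lambda)$ behaves as follows (Theorem 4.4).

1. If there is a mismatch, it has order $\tau^{4/3}$. This is the curvelet rate $n^{-2}$.
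2. If there is a curved edge but no mismatch, it is at most $\tau^{8/5+o(1)}$. This is the rate $n^{-4}$. The exponent is exact if the image also has a corner between two straight edges, with no other edge or vertex within distance $3\rho$.
3. If all edges are straight, it is $\tau^{2+o(1)}$.

The lower bounds hold for all tight filter banks of the same size, with each channel thresholded in proportion to its filter norm. So in these cases the orthogonality constraint, imposed in [5] to make the computation tractable, does not affect the exponent.

The second case is the central result. There the filters can focus a curved edge towards a point, but doing so spreads out the corners, and the exponent $8/5$ is the balance between these two effects. The gain requires learning: no filter bank beats the exponent $4/3$ on both the image and its rotation by $\pi$.

Filters of unrestricted support can avoid this balance, by cancelling the response of the corners against that of the edge. If no two curved edge points have parallel tangents, we construct one tight filter bank whose cost is $O(\tau^{2-\varepsilon})$ for every $\varepsilon>0$ (Theorem 5.1). A mismatch still forces the exponent $4/3$. For convex shapes in our class this gives a complete dichotomy.

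These results concern the optimal value of the model. We do not claim that the alternating scheme attains it.

## 2. Brief review on data-driven tight frames and related works

We write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. Frequencies are written $\xi=r\omega(\theta)$ with $\omega(\theta)=(\cos\theta,\sin\theta)$. We put $\Delta_hf=f(\cdot+h)-f$. Unmarked norms are $L^2$ norms.

Implicit constants may depend on the image, on $\rho$, on fixed exponents such as $\varepsilon$, and on orders of differentiation. They never depend on $\tau$, the frequency scale, the patch or the filter bank. Throughout, $\tau$ is sufficiently small.

### 2.1. Tight filter banks and images

A countable family $\mathcal A=\{a_i\}\subset L^2(\mathbb R^2)$ is a *tight filter bank* if $\sum_i|\hat a_i|^2=1$ almost everywhere. Equivalently,

$$
\sum_i\langle a_i*f,\,a_i*f'\rangle=\langle f,f'\rangle\qquad\text{for all }f,f'\in L^2.\tag{2}
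$$

Its cost on an image $g$ is

$$
\mathcal E(g,\mathcal A;\tau)=\sum_i\int\min\{|a_i*g(x)|^2,\ \tau^2\|a_i\|^2\}\,dx.\tag{3}
$$

For filters of equal norm, this is the continuous form of the general model of [5] (equation (4) in [6]), minimized over the coefficients. For unequal norms, each channel is thresholded in proportion to its noise level, as in the ideal risk of [7].

The cost equals $\tau^2n$ plus the energy of the discarded coefficients, where $n=\sum_i\|a_i\|^2\,|\{|a_i*g|>\tau\|a_i\|\}|$ is the weighted number of retained ones. A cost $\tau^\alpha$ therefore corresponds to discarded energy $n^{-\alpha/(2-\alpha)}$. All rates in this paper are meant in this sense.

Let $V_\rho(\tau)$ be the infimum of (3) over banks in which each filter is supported in a square of side $\rho$. Let $V_\infty(\tau)$ be the infimum over all banks. For real $g$, splitting each filter into its real and imaginary parts preserves tightness and does not increase (3), so we allow complex filters.

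The quantity $\mathcal E^{1/2}$ is subadditive and translation invariant in $g$. Since $|a_i*g|\le\|a_i\|\|g\|$, identity (2) gives

$$
V_\infty(\tau)\ge\tau^2\qquad(\tau\le\|g\|).\tag{4}
$$

**Definition 2.1.** An *edge image* is a nonzero, compactly supported real function $g$ that is constant on each component of the complement of finitely many *edges*. Each edge is a compact segment or a compact embedded $C^\infty$ arc with nowhere vanishing curvature. Edges meet only at endpoints, and $g$ jumps across each edge.

1. A *mismatch* is a pair of interior points of curved edges with parallel tangents and different curvature vectors.
2. A *$\rho$-isolated corner* is a point $z_0$ such that $g=c+c'1_{z_0+K}$ a.e. on the disk $B(z_0,3\rho)$. Here $c'\ne0$ and $K=\{se_1+te_2:s,t>0\}$, where $e_1,e_2$ are linearly independent unit vectors.

A zero-padded rectangular picture has $\rho$-isolated corners for all small $\rho$ if it is constant and nonzero near its border.

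The gradient of an edge image is a finite sum $\sum_\Gamma c_\Gamma\mathbf n\,ds|_\Gamma$, where $\mathbf n$ is a unit normal. Consequently

$$
\hat g=\sum_\Gamma c_\Gamma\Psi_\Gamma,\qquad
\Psi_\Gamma(\xi)=\frac1{2\pi ir}\int_\Gamma(\mathbf n\cdot\omega)\,e(-\xi\cdot x)\,ds(x),\qquad
\|\Delta_hg\|^2\lesssim|h|.\tag{5}
$$

### 2.2. The orthogonal model and its discretization

Let $Q=[0,\rho]^2$, and let $y_x=g(x+\cdot)|_Q$ be the patch at $x$. A real orthonormal basis $\{d_i\}$ of $L^2(Q)$ gives the tight filter bank $a_i=\rho^{-1}d_i(-\cdot)$, whose cost is

$$
\rho^{-2}\int\sum_i\min\{|\langle y_x,d_i\rangle|^2,\tau^2\}\,dx.\tag{6}
$$

Let $U_\rho(\tau)$ be the infimum of (6) over such bases. Then $V_\infty\le V_\rho\le U_\rho$.

In (1), we take $Y$ to consist of the patches of the averages of $g$ over pixels of side $\rho/m$. The next result relates (1) to $U_\rho$. It also lets us use redundant frames in upper bounds, through a finite-dimensional Naimark dilation.

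**Proposition 2.2.** *Let $g$ be an edge image, and let $U'_\rho(\tau)$ be the infimum of (6) over all real or complex Parseval frames of $L^2(Q)$. There is a constant $C$ such that, for all $m\ge C\tau^{-3}$,*

$$
U'_\rho(\tau)\asymp U_\rho(\tau)\asymp\rho^2m^{-4}L_m(m\tau/\rho).
$$

**Proof.** Rescale so that $\rho=1$. For an isometry $W$ into $\ell^2$ and a family $u=(u_x)$ in its domain, put

$$
N(W,u)^2=\int\sum_k\min\{|(Wu_x)_k|^2,\tau^2\}\,dx.
$$

Then $|N(W,u)-N(W,u')|^2\le\int\|u_x-u'_x\|^2dx$. Also

$$
U_1\ge U_1'\ge\int\min\{\|y_x\|^2,\tau^2\}\,dx\gtrsim\tau^2,
$$

so errors of size $O(\tau)$ in $N$ can be absorbed.

Let $P_m$ be pixel averaging, and let $[x]$ be the point of $m^{-1}\mathbb Z^2$ nearest to $x$. Put $u_x=P_my_{[x]}$. The minimum of $N(W,u)^2$ over orthonormal bases of the pixel space is $m^{-4}L_m(m\tau)$. By (5), $\int\|y_x-u_x\|^2dx\lesssim1/m\lesssim\tau^2$. Completing a minimizing basis to a basis of $L^2(Q)$ gives $U_1\lesssim m^{-4}L_m(m\tau)$.

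Conversely, let $W$ be the analysis operator of a Parseval frame. Taking real and imaginary parts makes $W$ real and at most doubles the cost. Group the pixels into rectangles with sides comparable to $\tau^2$. Let $P$ be the orthogonal projection onto the space $\mathcal H$ of functions constant on these rectangles. Then $d=\dim\mathcal H\lesssim\tau^{-4}$, and (5) gives $\int\|y_x-Py_x\|^2dx\lesssim\tau^2$.

On $\mathcal H$ we can write $(Wf)_k=\langle f,f_k\rangle$ with $f_k\in\mathcal H$ and $\sum_k\|f_k\|^2=d$. Only $O(d\tau^{-2})$ indices satisfy $\|f_k\|\|g\|>\tau$. The other coordinates of $WPy_x$ never exceed $\tau$ in modulus, so they contribute their full energy to the cost. They form a map of rank at most $d$, whose range can be rotated into $d$ coordinates without increasing the cost.

This gives an isometry of $\mathcal H$ into a Euclidean space of dimension $O(\tau^{-6})$, which is at most $m^2$ if $C$ is large. Extend it to an orthogonal map $W'$ of the pixel space onto $\mathbb R^{m^2}$. Then

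$$
N(W',u)\le N(W',Py)+O(\tau)\le N(W,Py)+O(\tau)\le N(W,y)+O(\tau).
$$

Hence $m^{-4}L_m(m\tau)\lesssim U_1'$. □

### 2.3. Related works

Convergence results for transform learning include [6,8], and more general learned filter banks are studied in [9,10]. For one-dimensional sparse processes, Pad and Unser [11] compare numerically learned orthogonal transforms with wavelets.

The closest approximation results are those of Donoho [4] and Schäfer [12]. The lower bound in [4] allows general dictionaries, but it is a worst-case bound over a class. The lower bounds in [12] use a single disk, but they apply to the fixed family of $\alpha$-curvelets. In our lower bounds the image is fixed and the filters may depend on it. Bandelets [13] exceed the rate $n^{-2}$ on smoother edges by adapting to the position of the edge, which a shift-invariant system cannot do. Fast rates for straight edges are known from ridgelet-type systems; see [12].

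Several of our tools are classical. Lemma 3.1 combines the dispersive estimate for a wave-type multiplier with the concentration argument of Donoho and Stark [14]. The contrast between point and curve singularities also underlies geometric separation [15]. Our frames are built from sector windows and Fourier series, as in [2]. Cancelling a nonlinear spectral phase is the principle of pulse compression in radar [16]. For stationary phase and van der Corput's lemma we refer to [17, Chapter VIII].

## 3. Lower bounds for learned filter banks

Call $\theta$ *regular* if $\omega(\theta)$ is normal neither to a straight edge nor to a curved edge at an endpoint. All but finitely many directions are regular.

Let $I$ be a short compact interval of regular directions. The edge points with normal $\pm\omega(\theta)$ form finitely many smooth branches $x_\nu(\theta)$. They satisfy $x_\nu'=\sigma_\nu\omega'$ with $\sigma_\nu\neq0$, and the curvature vector at $x_\nu$ is $-\omega/\sigma_\nu$. Put $\varphi_\nu=x_\nu\cdot\omega$. Then

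$$
\varphi_\nu'=x_\nu\cdot\omega',\qquad\varphi_\nu+\varphi_\nu''=\sigma_\nu.
$$

In particular, different branches have different pairs $(\varphi_\nu,\varphi_\nu')$ at every $\theta\in I$. Stationary phase applied to (5) gives, uniformly on $I$,

$$
\hat g(r\omega)=r^{-3/2}\sum_\nu c_\nu(\theta)\,e(-r\varphi_\nu(\theta))+O(r^{-2}),\tag{7}
$$

where the $c_\nu$ are smooth and nowhere zero.

Let $w$ be smooth and real on $I$, with $w+w''$ nowhere zero. Let $\chi\in C_c^\infty((1,2)\times\operatorname{int}I)$ satisfy $0\le\chi\le1$. For $R\ge1$, let $T$ be the Fourier multiplier with symbol $\chi(r/R,\theta)\,e(rw(\theta))$. Constants may depend on $w$ and $\chi$, which will be chosen from $g$ alone.

**Lemma 3.1.** *For $f,f'\in L^2$ and sets $X,X'$ of finite measure,*

$$
|\langle Tf,f'\rangle|\le CR^{3/2}(|X||X'|)^{1/2}\|f\|\|f'\|+\|f\|_{L^2(X^c)}\|f'\|+\|f\|\|f'\|_{L^2(X'^c)}.
$$

**Proof.** Split $f$ along $X$ and $f'$ along $X'$. Since $\|T\|\le1$, it suffices to show that the kernel $k$ of $T$ satisfies $\|k\|_\infty\lesssim R^{3/2}$.

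Put $u=w+x\cdot\omega$. Integration by parts in $r$ gives

$$
|k(x)|\lesssim R^2\int_I(1+R|u(\theta)|)^{-2}\,d\theta.
$$

We have $u+u''=w+w''$, and $|u|+|u'|\gtrsim|x|$ for large $|x|$. Thus $|u|+|u'|+|u''|\gtrsim1+|x|$, while $\|u\|_{C^3}\lesssim1+|x|$. So $I$ splits into $O(1)$ intervals, on each of which one of $|u|,|u'|,|u''|$ is bounded below. It follows that $|\{|u|\le s\}|\lesssim\sqrt s$ for all $s>0$, and the integral is $O(R^{-1/2})$. □

**Lemma 3.2.** *Let $g$ be an edge image, $\mathcal A$ a tight filter bank, $|h|=1/R$ and $0<\kappa\le1$. Suppose that $q\in L^2$ satisfies:*

1. *$\|q\|\lesssim\kappa R^{-1/2}$, and $|\hat q|\lesssim\kappa R^{-3/2}$ on the support of the symbol of $T$;*
2. *$|\langle T\Delta_hg,q\rangle|\gtrsim\kappa/R$;*
3. *each $|a_i*q|$ is bounded by a sum of at most four translates of $|a_i*g|$.*

*Then $\mathcal E(g,\mathcal A;\tau)\gtrsim\min\{\kappa^2/R,\ \tau^2R^{1/2}\}$.*

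**Proof.** Put $X_i=\{|a_i*g|>\tau\|a_i\|\}$. The $i$th term of (3) is

$$
\mathcal E_i=\tau^2\|a_i\|^2|X_i|+\|a_i*g\|^2_{L^2(X_i^c)}.
$$

Let $f_i=a_i*\Delta_hg$ and $f_i'=a_i*q$. By (2) and (5),

$$
\langle T\Delta_hg,q\rangle=\sum_i\langle Tf_i,f_i'\rangle,\qquad
\sum_i\|f_i\|^2\lesssim\frac1R,\qquad
\sum_i\|f_i'\|^2\lesssim\frac{\kappa^2}R.
$$

Let $\eta>0$, and consider first the indices with $|X_i|>\eta R^{-3/2}$. Their squared norms $\|a_i\|^2$ sum to at most $R^{3/2}\mathcal E/(\eta\tau^2)$. By (7) and assumption 1, $|\langle Tf_i,f_i'\rangle|\lesssim\kappa R^{-3}\|a_i\|^2$.

For every other index, each of $f_i$ and $f_i'$ has norm at most $4\mathcal E_i^{1/2}$ outside a union of four translates of $X_i$. Apply Lemma 3.1 and sum over these indices by Cauchy–Schwarz. Combining the two groups with assumption 2 gives

$$
\frac\kappa R\lesssim\frac{\kappa\,\mathcal E}{\eta\,\tau^2R^{3/2}}+\frac{\eta\kappa}R+\Big(\frac{\mathcal E}R\Big)^{1/2},
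$$

with a constant independent of $\eta$. A small fixed $\eta$ lets us absorb the middle term, and the claim follows. □

**Theorem 3.3.** *Let $g$ be an edge image.*

(a) *If $g$ has a mismatch, then $V_\infty(\tau)\gtrsim\tau^{4/3}$.*

(b) *If $g$ has a curved edge and a $\rho$-isolated corner, then $V_\rho(\tau)\gtrsim\tau^{8/5}$.*

**Proof.** In both parts, $I$ is a short interval about a regular direction $\theta_0$, and $h=\omega(\theta_0)/R$. With $r=Rs$, the symbol of $\Delta_h$ is $\mu(s,\theta)=e(s\cos(\theta-\theta_0))-1$.

We use the following fact. If $b$ is integrable and $u$ is real and continuous with finitely many zeros, then

$$
\iint b(s,\theta)\,e(Rs\,u(\theta))\,ds\,d\theta\to0\qquad(R\to\infty).\tag{8}
$$

This follows from the Riemann–Lebesgue lemma in $s$ and dominated convergence in $\theta$.

(a) A mismatch persists when the common normal is turned slightly. So we can choose a regular $\theta_0$ at which the $\sigma_\nu$ are not all equal.

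Order the distinct triples $j_\nu=(\sigma_\nu,\varphi_\nu,\varphi_\nu')(\theta_0)$ lexicographically, and let $+$ and $-$ label the largest and the smallest. Put $w=\varphi_+-\varphi_-$. Then $w+w''>0$ near $\theta_0$.

The equality $j_\nu-j_{\nu'}=j_+-j_-$ forces $(\nu,\nu')=(+,-)$. For every other pair, $w-\varphi_\nu+\varphi_{\nu'}$ therefore has a nonzero Taylor polynomial of degree at most two at $\theta_0$. After shrinking $I$, it has at most one zero. By (7) and (8),

$$
R\,\langle T\Delta_hg,\Delta_hg\rangle\to\iint\chi\,|\mu|^2c_+\overline{c_-}\,s^{-2}\,ds\,d\theta.
$$

The limit is nonzero if $\chi$ is concentrated near a point where $\mu\ne0$. Lemma 3.2 thus applies with $q=\Delta_hg$ and $\kappa=1$. Take $R=\tau^{-4/3}$.

(b) Translating a filter changes neither tightness nor cost, so we may assume that all filters are supported in $B(0,\rho)$. With the notation of Definition 2.1, put

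$$
q=\Delta_{e_1/R}\Delta_{e_2/R}\,(c'1_{z_0+K}).
$$

Then $q(x)=q_1(R(x-z_0))$, where $q_1$ is $c'$ times the indicator of a fixed parallelogram in $B(0,2)$. Hence assumption 1 of Lemma 3.2 holds with $\kappa=R^{-1/2}$.

The function $a_i*q$ vanishes outside $B(z_0,\rho+2/R)$. On that disk it equals $\Delta_{e_1/R}\Delta_{e_2/R}(a_i*g)$ for large $R$, because this expression only involves values of $g$ in $B(z_0,3\rho)$. This gives assumption 3.

Choose a regular $\theta_0$ with at least one branch, and put $w=\varphi_1-z_0\cdot\omega$. Then $w+w''=\sigma_1\ne0$. For $\nu\ne1$, the function $\varphi_1-\varphi_\nu$ has at most one zero if $I$ is short. By (7) and (8),

$$
R^{3/2}\langle T\Delta_hg,q\rangle\to\iint\chi\,\mu\,c_1\,\overline{\hat q_1(s\omega)}\,s^{-1/2}\,ds\,d\theta.
$$

Both $\mu$ and $\hat q_1$ are real analytic and not identically zero. We can therefore concentrate $\chi$ near a point where neither vanishes, and the limit is then nonzero.

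Lemma 3.2 gives $\mathcal E\gtrsim\min\{R^{-2},\tau^2R^{1/2}\}$. Take $R=\tau^{-4/5}$. □

**Corollary 3.4.** *If an edge image $g$ has a curved edge, then every tight filter bank satisfies*

$$
\mathcal E(g,\mathcal A;\tau)+\mathcal E(g(-\cdot),\mathcal A;\tau)\gtrsim\tau^{4/3}.
$$

*If every filter is symmetric or antisymmetric about some point, then $\mathcal E(g,\mathcal A;\tau)\gtrsim\tau^{4/3}$.*

**Proof.** For large $|v|$, the function $g+g(v-\cdot)$ is an edge image with a mismatch. Apply Theorem 3.3(a) and the subadditivity of $\mathcal E^{1/2}$. Under the symmetry assumption the two costs are equal. □

## 4. A construction with matching upper bounds

Let $\Theta\subset\mathbb R$ consist of the non-regular directions and the multiples of $\pi/4$. This set is $\pi$-periodic. Cut the curved edges at the points whose normal angle lies in $\Theta$. Each resulting arc has a parametrization

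$$
\gamma:\bar J\to\mathbb R^2,\qquad\gamma'(t)=\sigma(t)\omega'(t),\qquad\sigma>0,
$$

where $J$ is a component of $\mathbb R\setminus\Theta$. We say that the arc *belongs to* $J$ modulo $\pi$. Extend $\sigma$ to a smooth positive function on $\mathbb R$, and extend $\gamma$ accordingly. If $g$ has no mismatch, arcs belonging to the same $J$ modulo $\pi$ are translates of one another.

### 4.1. Sectors and symbols

For dyadic $R\ge1$ and $\beta\in[1/R,1]$, put

$$
d(\theta)=\max\{1/R,\ \min\{\beta,\operatorname{dist}(\theta,\Theta)\}\}.
$$

This function is $1$-Lipschitz. Cut the circle into pieces of equal small length in the metric $d\theta/d(\theta)$, and join adjacent pieces in overlapping pairs. This gives closed intervals $I_S$ of bounded overlap, whose lengths $\delta=\delta_S$ satisfy

$$
d(\theta)\lesssim\delta_S\le d(\theta)/10\qquad(\theta\in I_S).
$$

Their number is

$$
N_R\lesssim\beta^{-1}+\log(2R).\tag{9}
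$$

Choose smooth real windows $\eta_S$ supported in $I_S$, with $\sum_S\eta_S^2=1$ and $|\eta_S^{(k)}|\lesssim\delta_S^{-k}$. Choose also a smooth radial partition $\psi_0(r)^2+\sum_R\psi(r/R)^2=1$, with $\psi$ supported in $[1/2,2]$ and $\psi_0$ in $[0,1]$. The *sector* $S$ is the support of $\chi_S=\psi(r/R)\eta_S(\theta)$. It lies in the interior of a rectangle $B_S$ with sides comparable to $R$ and $R\delta$.

We call $S$ *wide* if $R\delta^2>1$, and *narrow* otherwise. A wide sector satisfies $\operatorname{dist}(I_S,\Theta)\ge10\delta$.

For $t\in\mathbb R$, put $D_S(t)=\delta_S+\operatorname{dist}(I_S,t+\pi\mathbb Z)$. On $I_S$ we have $D_S(t)\gtrsim1/R+\operatorname{dist}(\theta,t+\pi\mathbb Z)$. Comparison with integrals gives, at each scale $R$ and uniformly in $t$,

$$
\sum_S\frac{\delta_S}{D_S(t)}\lesssim\log(2R),\qquad
\sum_S\frac{\delta_S}{D_S(t)^2}\lesssim R.\tag{10}
$$

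A function is a *symbol of size $A$* on $S$ if it and all its iterated derivatives under $r\partial_r$ and $\delta\partial_\theta$ are $O(A)$ on $S$. Map $B_S$ affinely onto the unit square, and call the resulting coordinate derivatives *normalized*. On $S$ they are combinations of $r\partial_r$ and $\delta\partial_\theta$ whose coefficients are symbols of size $1$.

Let $f$ be real with bounded derivatives. Matching $f$ and $f'$ at the center of $I_S$ gives a vector $z$ such that

$$
rf(\theta)=z\cdot\xi+\text{a real symbol of size }R\delta^2.\tag{11}
$$

In particular, $e(rf(\theta))$ is a linear phase times a symbol of size $1$ whenever $R\delta^2\lesssim1$.

**Lemma 4.1.** *Let $H$ be compactly supported in the interior of a rectangle $B$. Suppose that its normalized derivatives of orders $0,\dots,M$ are $O(A|B|^{-1/2})$, where $M\ge1$. For any $z$, the coefficients $c_k$ of $e(-z\cdot\xi)H$ in the orthonormal Fourier basis of $L^2(B)$ satisfy*

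$$
\sum_k\min\{|c_k|^2,\tau^2\}\lesssim\tau^{2-p}A^p,\qquad p=\frac2{M+1}.
$$

**Proof.** Integration by parts and Parseval's identity give $\sum_{k\in\mathbb Z^2}(1+|k-k_0|^2)^M|c_k|^2\lesssim A^2$ for some $k_0\in\mathbb R^2$. If $A\le\tau$, the claim follows at once. Otherwise the sum is $O(\tau^2K^2+K^{-2M}A^2)$ for every $K\ge1$, and we take $K=(A/\tau)^{1/(M+1)}$. □

### 4.2. The Fourier transform of an edge

A patch can cut an arc anywhere, so the following estimates must be uniform in the endpoints.

**Lemma 4.2.** *Let $\gamma$ belong to $J$, and let $\Gamma=\gamma([t_0,t_1])$ with $[t_0,t_1]\subset\bar J$. On each sector $S$, the function $\Psi_\Gamma$ is a sum of $O(1)$ terms of the following types.*

- **(M)** *$e(-\Phi_\gamma)H$, where $H$ is a symbol of size $R^{-3/2}$.*
- **(C)** *$e(-z\cdot\xi)H$, where $H$ is a symbol of size $R^{-2}/D_S(t_j)$ for some $j\in\{0,1\}$.*
- **(F)** *$e(-\Phi_\gamma)H$, where $H$, $r\partial_rH$ and $\delta\partial_\theta H$ are $O(\delta/R)$. This type occurs only if $S$ is wide and $D_S(t_j)<2\delta$ for some $j$.*

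*Here $\Phi_\gamma(\xi)=\xi\cdot\gamma(\tilde\theta)$, where $\tilde\theta\equiv\theta\pmod\pi$ ranges over a translate of $I_S$ nearest to $J$. If $S$ is wide and $I_S\not\subset J+\pi\mathbb Z$, only type (C) occurs.*

*For a segment of bounded length with normal angle $t\in\Theta$, only type (C) occurs, with $t_j=t$.*

**Proof.** Since $\Psi_\Gamma(-\xi)=\overline{\Psi_\Gamma(\xi)}$, we may assume that $\tilde\theta=\theta$. Then $|t-\theta|<3\pi/4$ for $t\in\bar J$ and $\theta\in I_S$. Define

$$
v(t,\theta)=\operatorname{sgn}(t-\theta)\Big(\int_\theta^t\sigma(s)\sin(s-\theta)\,ds\Big)^{1/2}.
$$

For $|t-\theta|\le7\pi/8$, this function is smooth, with $\partial_tv>0$ and $|v|\asymp|t-\theta|$. Moreover $\xi\cdot\gamma(t)=\Phi_\gamma-rv^2$. Put $v_j=v(t_j,\theta)$. Changing variables in (5) gives

$$
\Psi_\Gamma=r^{-1}e(-\Phi_\gamma)\big(Z_b(v_0)-Z_b(v_1)\big),\qquad
Z_b(v)=\int_v^\infty b(u,\theta)\,e(ru^2)\,du.\tag{12}
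$$

After inserting a cutoff in $t-\theta$, the amplitude $b$ is smooth, compactly supported in $u$, and independent of $t_0,t_1$. It satisfies $b(0,\theta)\ne0$.

Van der Corput's lemma gives $|Z_b|\lesssim r^{-1/2}$. With $\tilde b=-\frac12\partial_u(ub)$, we also have

$$
\partial_vZ_b=-b\,e(rv^2),\qquad
r\partial_rZ_b=-\tfrac12vb\,e(rv^2)+Z_{\tilde b},\qquad
\partial_\theta Z_b=Z_{\partial_\theta b}.\tag{13}
$$

In particular, $Z_b(-\infty)$ is a symbol of size $R^{-1/2}$.

For $v>0$, the substitution $u^2=v^2+s$ gives $Z_b(v)=e(rv^2)G$, where

$$
G=\int_0^\infty a\,e(rs)\,ds,\qquad a=\frac{b(\sqrt{v^2+s},\theta)}{2\sqrt{v^2+s}}.
$$

The amplitude satisfies $|\partial_s^k(v\partial_v)^l\partial_\theta^{l'}a|\lesssim(v^2+s)^{-1/2-k}$. Applying $r\partial_r$ to $G$ replaces $a$ by $-\partial_s(sa)$, which satisfies the same bounds. One integration by parts now shows that $G$ and all its derivatives under $r\partial_r$, $v\partial_v$ and $\partial_\theta$ are $O(1/(r|v|))$. For $v<0$, reflection gives $Z_b(v)=Z_b(-\infty)+e(rv^2)G$, with the same bounds on $G$.

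We now treat each endpoint in (12) separately.

- Suppose that $\operatorname{dist}(I_S,t_j)\ge\max\{\delta,R^{-1/2}\}$. Then $v_j$ has constant sign on $I_S$, $|v_j|\gtrsim D_S(t_j)$, and $\delta\,\partial_\theta v_j/v_j$ is a symbol of size $1$. We obtain a term of type (C) with $z=\gamma(t_j)$. If $v_j<0$, we also obtain a term of type (M) from $Z_b(-\infty)$.
- Suppose that this inequality fails and $S$ is narrow. Then $v_j$ is a symbol of size $R^{-1/2}$. By (13), so is $Z_b(v_j)$. This gives type (M).
- Suppose that it fails and $S$ is wide. Then $|v_j|+R^{-1/2}\lesssim\delta$, and (13) gives type (F).

If $S$ is wide and $I_S\not\subset J$, both endpoints fall under the first case and $v_0,v_1$ have the same sign. Any terms $Z_b(-\infty)$ then cancel.

Finally, consider a segment with endpoints $z_0,z_1$. If $\operatorname{dist}(I_S,t+\pi\mathbb Z)\ge\delta$, the claim follows from

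$$
\Psi_\Gamma=\text{const}\cdot r^{-2}\cot(\theta-t)\,\big(e(-z_0\cdot\xi)-e(-z_1\cdot\xi)\big).
$$

Otherwise $\delta\asymp1/R$, and $r\sin(\theta-t)$ is a symbol of size $1$. By (5), $e(z_0\cdot\xi)\Psi_\Gamma$ is then a symbol of size $R^{-1}\asymp R^{-2}/D_S(t)$. □

### 4.3. The optimal value of the model

**Theorem 4.3.** *Let $g$ be an edge image, and let $\rho,\varepsilon>0$.*

(a) *In all cases, $U_\rho(\tau)\lesssim\tau^{4/3}$.*

(b) *If $g$ has no mismatch, then $U_\rho(\tau)\lesssim\tau^{8/5-\varepsilon}$.*

(c) *If all edges are straight, then $U_\rho(\tau)\lesssim\tau^{2-\varepsilon}$.*

**Proof.** By Proposition 2.2, it suffices to construct a Parseval frame. The patches vanish for $x$ outside a bounded set, so a uniform bound on the cost of almost every patch is enough.

Choose the sector parameter $\beta$ and a dyadic cutoff $R_*$ as follows:

$$
\begin{array}{lll}
\text{(a)}&\beta=R^{-1/2},&R_*\asymp\tau^{-4/3};\\
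\text{(b)}&\beta=\max\{\tau^{2/5},1/R\},&R_*\asymp\tau^{-2};\\
\text{(c)}&\beta=1,&R_*\asymp\tau^{-2}.
\end{array}
$$

If $S$ is wide and $I_S\subset J+\pi\mathbb Z$ for a $J$ to which some arc belongs, fix one such arc $\gamma$ and put $\Phi_S=\Phi_\gamma$. Otherwise put $\Phi_S=0$. Case (a) has no wide sectors, so nonzero phases occur only in case (b).

Extend $y\in L^2(Q)$ by zero. Its frame coefficients are:

- the Fourier coefficients of $\chi_S\,e(\Phi_S)\,\hat y$ on $B_S$, for all sectors with $R\le R_*$;
- the Fourier coefficients of $\psi_0\hat y$ on $[-2,2]^2$;
- the coefficients of $\big(\sum_{R>R_*}\psi(r/R)^2\big)^{1/2}\hat y$ in any orthonormal basis.

This map is an isometry, so it defines a Parseval frame.

For almost every $x$, the edges of $y=y_x$ consist of $O(1)$ pieces with bounded jumps. Each piece is a translated sub-arc or a segment with normal angle in $\Theta$. Translation only adds a linear phase, so Lemma 4.2 describes $\hat y$. The square root of the cost is subadditive, so we can estimate the $O(1)$ terms in each sector separately.

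Fix $M\ge1$ and put $p=2/(M+1)$. The low-frequency block costs $O(\tau^{2-p})$ by Lemma 4.1. The high-frequency block costs at most its energy, which is $O(1/R_*)$ because $\|\Delta_hy\|^2\lesssim|h|$. The remaining terms fall into two groups.

*Terms that become a linear phase times a symbol.* After multiplication by $e(\Phi_S)$, every term of type (M) has this form. In a narrow sector this follows from (11). In a wide sector it holds because all contributing arcs are translates of the one defining $\Phi_S$. Terms of type (C) also have this form when $\Phi_S=0$.

Lemma 4.1 applies to these terms with

$$
A=(\delta/R)^{1/2}\quad\text{for (M)},\qquad A=\frac{\delta^{1/2}}{R\,D_S(t_j)}\quad\text{for (C)}.
$$

By (10), the squares of these numbers sum to $O(1/R)$ at scale $R$. By Hölder's inequality, their total cost at this scale is

$$
O\big((\tau^2N_R)^{1-p/2}R^{-p/2}\big).\tag{14}
$$

*The other terms.* These occur only in wide sectors in case (b), where $\beta=\tau^{2/5}$. We use Lemma 4.1 with one derivative. For type (F) we can take $A=\delta^{3/2}$. For type (C), differentiating the nonlinear part of $e(\Phi_S)$ costs a factor $R\delta^2$ by (11), so we can take $A=\delta^{5/2}/D_S(t_j)$.

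In both cases $A\lesssim\beta^{3/2}\delta/D_S(t_j)$. By (10), their total cost at scale $R$ is

$$
O\big(\tau\beta^{3/2}\log(2R)\big)=O\big(\tau^{8/5}\log(2R)\big).\tag{15}
$$

It remains to sum over dyadic $R\le R_*$, using (9).

In case (a), take $p=1/2$. Since $N_R\lesssim R^{1/2}$, the total is $O(\tau^{3/2}R_*^{1/8}+1/R_*)=O(\tau^{4/3})$.

In case (b), $N_R\lesssim\tau^{-2/5}$, and the total is $O\big(\tau^{(8/5)(1-p/2)}+\tau^{8/5}\log^2(1/\tau)\big)$.

In case (c), $N_R\lesssim\log(2R)$, and the total is $O(\tau^{2-p})$.

Taking $M$ large proves (b) and (c). □

Combining (4), Proposition 2.2, and Theorems 3.3 and 4.3 gives the main result.

**Theorem 4.4.** *Let $g$ be an edge image and let $\rho>0$. Let $F(\tau)$ denote $V_\rho(\tau)$, or $U_\rho(\tau)$, or $\rho^2m^{-4}L_m(m\tau/\rho)$ with $m\ge C\tau^{-3}$. For every $\varepsilon>0$ and all small $\tau$, the following hold.*

1. *If $g$ has a mismatch, then $F(\tau)\asymp\tau^{4/3}$.*
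2. *If $g$ has a curved edge, no mismatch, and a $\rho$-isolated corner, then $\tau^{8/5}\lesssim F(\tau)\lesssim\tau^{8/5-\varepsilon}$.*
3. *If $g$ has no curved edge, then $\tau^2\lesssim F(\tau)\lesssim\tau^{2-\varepsilon}$.*

*These cases cover every edge image with a $\rho$-isolated corner.*

## 5. Filters of unrestricted support

The proof of Theorem 3.3(b) used the fact that a short filter sees the corner by itself. A long filter sees the corner and the curved edge together. Where $\hat g\ne0$, we may prescribe any responses $F_i$ with $\sum_i|\hat F_i|^2=|\hat g|^2$, and set $\hat a_i=\hat F_i/\hat g$.

We choose these responses so that the interaction between edge and corners is carried by $O(1/\kappa)$ curvelet-like channels, each of weight $\kappa$. Their total weight is then bounded.

**Theorem 5.1.** *Let $g$ be an edge image in which no two distinct interior points of curved edges have parallel tangents. There is a tight filter bank $\mathcal A$ of Schwartz functions, independent of $\tau$, such that*

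$$
\sum_i\|a_i\|^{2-p}\,\|a_i*g\|_{L^p}^p<\infty\qquad\text{for every }0<p\le1.
$$

*Consequently $\mathcal E(g,\mathcal A;\tau)\lesssim\tau^{2-p}$ for every such $p$.*

**Proof.** The last assertion follows from $\min\{u^2,t^2\}\le t^{2-p}u^p$ for $u,t\ge0$. Write $\Lambda(a)=\|a\|^{2-p}\|a*g\|_{L^p}^p$.

Suppose that $\hat f$ is a linear phase times a function supported in a rectangle $B$, all of whose normalized derivatives are $O(A)$. Rescaling and integration by parts give $\|f\|_{L^p}^p\lesssim A^p|B|^{p-1}$. Now suppose that $\|a\|^2\lesssim\kappa|B|$, and that $\hat a\hat g$ is $\sqrt\kappa$ times a sum of $O(1)$ such functions. Then

$$
\Lambda(a)\lesssim\kappa\,(A^2|B|)^{p/2}.\tag{16}
$$

Use the sectors of Section 4.1 with $\beta=1$, so that $N_R\lesssim\log(2R)$. The low-pass filter $\hat a=\psi_0$ has finite $\Lambda(a)$. For each sector we shall construct finitely many filters with

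$$
\hat a\in C_c^\infty,\qquad\sum|\hat a|^2=\chi_S^2,\qquad\sum\Lambda(a)\lesssim R^{-p/2}.\tag{17}
$$

Summing over sectors and dyadic scales then proves the theorem.

Apply Lemma 4.2 to $g$ itself. All endpoint angles $t_j$ lie in $\Theta$, so type (F) does not occur. By hypothesis, at most one arc belongs to each $J$ modulo $\pi$. Let $K_0>1$ be a large constant depending only on $g$.

Suppose first that $R\delta^2\le K_0$, or that $S$ is wide and no arc belongs to the component containing $I_S$. By (11), $\hat g$ is then, on $S$, a sum of $O(1)$ linear phases times symbols of size $A=R^{-3/2}+R^{-2}/\delta$. We have $A^2|B_S|\lesssim1/R$. By (16) with $\kappa=1$, the single filter $\hat a=\chi_S$ satisfies (17).

In every other sector, put $\kappa=(R\delta^2)^{-1/2}<K_0^{-1/2}$. Exactly one arc contributes a term of type (M), namely the term $Z_b(-\infty)$ in (12). Thus on $S$,

$$
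\hat g=R^{-3/2}(u+\kappa w),\qquad u=e(-\Phi_\gamma)H_0,\qquad w=\sum_{j=1}^kw_j,\qquad w_j=e(-z_j\cdot\xi)H_j.
$$

Here $k=O(1)$ and all $H_j$ are symbols of size $1$. Since $R>K_0$ and $b(0,\theta)\ne0$, stationary phase gives $|H_0|\gtrsim1$ for large $K_0$, with a constant independent of $K_0$.

Expanding the squares and using $|w|^2=k\sum_j|w_j|^2-\sum_{j<l}|w_j-w_l|^2$, we obtain

$$
|u+\kappa w|^2=\kappa|u+w|^2+\kappa(1-\kappa)\sum_{j<l}|w_j-w_l|^2+H^2,\tag{18}
$$

where

$$
H^2=(1-\kappa)\Big(|H_0|^2-\kappa k\sum_{j=1}^k|H_j|^2\Big).
$$

For large $K_0$, both $H^2$ and $|u+\kappa w|$ are bounded below by positive constants. The oscillating phases have cancelled in $H^2$, so its positive square root $H$ is a symbol of size $1$.

Choose $O(1/\kappa)$ smooth real angular windows $\zeta_\nu$, adapted to intervals of length $R^{-1/2}$, with $\sum_\nu\zeta_\nu^2=1$ on $I_S$. Define filters by

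$$
\hat a=\frac{\chi_S\,f}{u+\kappa w},
$$

where $f$ runs through the functions

$$
H,\qquad\sqrt{\kappa(1-\kappa)}\,(w_j-w_l)\quad(j<l),\qquad\sqrt\kappa\,\zeta_\nu\,(u+w).
$$

By (18), $\sum|\hat a|^2=\chi_S^2$. Each response is given by $\hat a\hat g=R^{-3/2}\chi_Sf$.

There are $O(1)$ filters of the first two kinds. Estimate (16), with $B=B_S$ and weight $1$, gives $\Lambda(a)\lesssim(\delta/R)^{p/2}$ for each of them.

For a filter of the third kind, $\hat a$ is supported in a rectangle $B$ of area comparable to $R^{3/2}$, and $\|a\|^2\lesssim\kappa|B|$. On this narrower sector, (11) shows that $u$ is a linear phase times a symbol of size $1$. Hence (16) gives $\Lambda(a)\lesssim\kappa R^{-3p/4}$. The $O(1/\kappa)$ filters of this kind contribute $O(R^{-3p/4})$ in total. This proves (17). □

**Corollary 5.2.** *Let $g=1_\Omega$ be an edge image with $\Omega$ convex. If two distinct interior points of curved edges have parallel tangents, then $V_\infty(\tau)\asymp\tau^{4/3}$. Otherwise $\tau^2\le V_\infty(\tau)\lesssim\tau^{2-\varepsilon}$ for every $\varepsilon>0$.*

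**Proof.** Two such points lie on opposite supporting lines. Their curvature vectors point in opposite directions, so they form a mismatch, and Theorems 3.3(a) and 4.3(a) apply. If there is no such pair, apply (4) and Theorem 5.1. □

## 6. Examples and remaining cases

Table 1 lists the exponents for three basic shapes. Radii are $1$, and $\rho\le1/3$.

**Table 1.** The exponent $\alpha$ in the optimal value $\tau^{\alpha+o(1)}$.

| Image | Model (1) | All tight banks of size $\rho$ | Unrestricted support |
|---|---|---|---|
| Disk | $4/3$ | $4/3$ | $4/3$ |
| Quarter-disk | $8/5$ | $8/5$ | $2$ |
| Square | $2$ | $2$ | $2$ |

On the quarter-disk, symmetric and antisymmetric filters cannot exceed the exponent $4/3$, by Corollary 3.4. This includes the cosine filters used for initialization in [6]. Optimal orthogonal filters reach $8/5$. Removing orthogonality does not raise this exponent, but removing the support restriction raises it to $2$.

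Two cases are not settled here.

- For bounded filters, the exact exponent is open for images with a curved edge, no mismatch and no $\rho$-isolated corner. The half-disk is an example.
- For unrestricted filters, it is open in general for images without a mismatch in which different curved arcs are translates of one another.

In both cases, our results place the optimal value between constant multiples of $\tau^2$ and $\tau^{8/5-\varepsilon}$.
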